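# The Clock of Statistical Induction Heads: Plateaus and Sudden Drops in Norm-Bounded Transformers of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained to learn Markov chains in context stall near a unigram predictor and then improve abruptly. Existing explanations concern reduced models. We give a theory for smooth transformers of any fixed depth $L$ and width, with learned relative positions, as the context length $t$ grows. We assume that the non-positional weights stay bounded and that the positional parameters follow SGD or gradient flow.

We prove that no such model beats the best order-blind predictor before training time $ct/\log^L t$, whatever length-$t$ contexts it is trained on. For additive biases on finitely many lags, we derive an asymptotically exact law for the hidden progress made on this plateau. We then specialize to gradient flow with a confining regularizer. If the plateau is a stable minimum of the long-context objective and an explicit coefficient $g$ is positive, the plateau ends at time $(1+o(1))\,L!\,t/(g\log^L t)$. With or without these two conditions, all but $\varepsilon$ of the decrease of the objective occurs in boundedly many drops of bounded total duration. Finally, in a reduced two-layer model, removing the unigram signal can shorten the plateau by a constant factor or lengthen it by a factor of order at least $\sqrt t$.

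## 1 Introduction

Edelman et al. (2024) introduced in-context learning of Markov chains (ICL-MC), in which every training sequence comes from a fresh random chain. Their transformers learned in stages: uniform predictions, a long plateau at the unigram strategy, and a sudden move to the bigram strategy. They also saw an even/odd pattern in the positional weights, and gave evidence that the unigram solution delays learning. Their theory treats two gradient steps on a linear model. They expected a similar mechanism to operate in actual transformers.

We ask which of these phenomena are forced by softmax attention itself. Our general results allow any fixed depth, width and number of heads, smooth MLPs and normalization layers, and simultaneous training of all weights. They require bounded non-positional weights, and they do not cover Adam on the positional parameters. We prove the following.

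- **The plateau is unavoidable.** Before time $ct/\log^L t$, the loss is no better than that of a predictor that ignores the order of its context (Theorem 3.1). No change of training prior removes this delay. The rate is attained at every depth $L\ge2$, for a suitable initialization and regularizer (Proposition 3.4).
- **A clock runs during the plateau.** For additive biases on finitely many lags, the quantity $e^{-b}$ of each first-layer bias $b$ moves at an explicit rate (Theorem 3.2). Under regularized gradient flow, at a stable plateau where some $e^{-b}$ is decreasing, this gives the transition time with its leading constant (Theorem 3.3).
- **Every drop is sudden.** For the same biases and regularized gradient flow, the whole training curve is close to a step function. Its steps have total duration bounded independently of $t$ (Theorem 3.5).
- **The unigram solution can be a scaffold.** In a reduced two-layer model we compute the effect of removing the unigram signal, and recover the even/odd pattern (Theorem 3.6).

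### 1.1 Related Work

**Training dynamics of induction heads.** Bietti et al. (2023), Nichani et al. (2024) and Chen et al. (2024) analyze simplified two-layer models trained in stages. Varre et al. (2025) show that sub-$n$-gram predictors are nearly stationary in a simplified transformer. The closest works concern the length of the plateau. Muşat et al. (2025) prove a quadratic emergence time for a three-parameter model on a recall task. Gibson et al. (2026) expand the loss of a symmetry-reduced two-layer model near the ICL-MC plateau, predict how the transition time scales, and test the prediction numerically. We know of no earlier bound or formula for this time at arbitrary depth with all weights trained.

**Diluted attention.** Hahn (2020) showed that bounded soft attention gives a single token little influence. Zucchet et al. (2025) connect the weak gradient of diffuse attention to plateaus in a toy model. We use this idea and determine how the signal accumulates through causal layers.

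**Phase transitions.** Barak et al. (2022) emphasize hidden progress during plateaus. Pesme and Flammarion (2023) and Boix-Adserà et al. (2023) derive stepwise learning for diagonal parametrizations from vanishing initialization. Our clock resembles their slowly accumulating variables, but the small parameter here is $1/t$. The idea of controlling near-critical values, used for Theorem 3.5, is due to Yomdin (1983).

**Simplicity bias.** Simple partial solutions speed up learning in the staircase setting of Abbe et al. (2023). Edelman et al. suggest that the unigram has the opposite effect. Theorem 3.6 exhibits both directions in one softmax model.

## 2 Setup

### 2.1 ICL-MC Task

A transition matrix $P$ on $k$ states is drawn from a prior. We assume that its entries are almost surely positive. The sequence $x_1,\dots,x_{t+1}$ is the stationary chain, with stationary law $\pi$. The loss $\mathcal L_t$ is the expected next-token cross-entropy, averaged over positions $1,\dots,t$.

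Our examples use $k=2$ and two priors from Edelman et al. Write $p=P_{12}$, $r=P_{21}$, and $\lambda=1-p-r$ for the second eigenvalue.

- Under the *uniform prior*, $p$ and $r$ are independent and uniform on $(0,1)$.
- Under the *symmetric prior*, $p=r$ is uniform. Then $\pi=\nu:=(\frac12,\frac12)$, so unigram counts are useless.

### 2.2 Strategies for ICL-MC

For long contexts, three losses matter:
$$\mathcal L_{\rm uni}=H(x_2\mid\pi)\ \ge\ \mathcal L_{\rm blind}=H(x_2\mid\pi,x_1)\ \ge\ \mathcal L_{\rm bi}=H(x_2\mid P,x_1).$$
The middle one belongs to the best *order-blind* strategy, which knows the token frequencies and the current token. The second inequality is strict unless $P$ is a function of $\pi$, so it is strict for both priors above. Under the symmetric prior, $\mathcal L_{\rm blind}=\log2$.

### 2.3 Architectures and Training

A transformer embeds $x_u$ as $z_u^0$ and applies $L$ layers of the form
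$$A^h_{us}\propto\exp S_h(z_u,z_s,b^h_{u-s})\quad(s\le u),\qquad m_u^h=\sum_{s\le u}A^h_{us}V_h(z_s),\qquad z_u'=\Phi(z_u,m_u^1,\dots,m_u^H).$$
The logits are a function of $z_u^L$. The embedding, the readout and each layer's maps $S_h,V_h,\Phi$ are arbitrary $C^\infty$ functions of their arguments and of the *non-positional weights* $\theta$. The dimension of $\theta$ and of each $b_j^h$ is fixed as $t$ grows. This includes residual connections, GELU MLPs, regularized layer normalization, and the relative embeddings of Shaw et al. (2018) used by Edelman et al.

The model is *additive* if its scores are $S_h(z_u,z_s)+b^h_{u-s}$, where the scalars $b_0^h,\dots,b_R^h$ are trained, $b_j^h=0$ for $j>R$, and $R$ is fixed. This is a clipped form of the bias of Raffel et al. (2020).

For SGD, *training time* $\tau$ is the sum of the step sizes. *Regularized gradient flow* is the gradient flow, in $(\theta,b)$ jointly, of
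$$J_t(\theta,b)=\mathcal L_t(\theta,b)+\Omega(\theta),$$
from a fixed $\theta_0$. Here $\Omega\ge0$ is smooth and tends to infinity with $|\theta|$. Examples are weight decay and a penalty that vanishes on a large ball. Since $J_t$ decreases, $\theta$ stays in a ball independent of $t$. Gradient clipping combined with weight decay gives such a ball for SGD.

## 3 Theoretical Findings

All proofs are in Appendix A.

### 3.1 Bounded transformers begin with a long plateau

**Theorem 3.1.** *Let the positional parameters start with $|b_j^h|\le1$. Train them by gradient flow or SGD, with or without clipping, on arbitrary sequences of length $t+1$. Let $\theta$ change in any way inside a fixed ball $\Theta$. There is $c>0$, depending only on the architecture and $\Theta$, such that for every ICL-MC prior*
$$\mathcal L_t\ge\mathcal L_{\rm blind}-o(1)\qquad\text{uniformly for }\tau\le c\,t/\log^L t .$$

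**The plateau does not need a unigram solution.** The training data are arbitrary, so the bound also applies to the symmetric prior. A positional parameter affects position $u$ by $O(1/u)$. Each later attention layer, and the final average over positions, gains at most one logarithm.

### 3.2 A clock determines when the plateau ends

From now on the model is additive. Setting $b=0$ and letting the context grow gives an *order-blind network*, whose features $\bar z^\ell(x)$ depend only on $\theta$, $\pi$ and the current token $x$. Within a layer, abbreviate $V_h(y)=V_h(\bar z(y))$ and $S_h(x,y)=S_h(\bar z(x),\bar z(y))$. The layer computes
$$a_h(x,y)=\frac{e^{S_h(x,y)}}{\sum_{y'}\pi_{y'}e^{S_h(x,y')}},\qquad \bar m_h(x)=\sum_y\pi_y\,a_h(x,y)V_h(y),$$
and outputs $\Phi(\bar z(x),\bar m_1(x),\dots,\bar m_H(x))$. Let $\mathcal L_\infty(\theta)$ be the loss of this network, and put $J_\infty=\mathcal L_\infty+\Omega$.

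Let $\Phi_h'(x)$ be the Jacobian of $\Phi$ in head $h$, and let $D_2$ denote differentiation in the key feature. For the first layer and for layers $\ell\ge2$ respectively, define
$$\xi_h(y,x)=a_h(x,y)\,\Phi'_h(x)\big(V_h(y)-\bar m_h(x)\big),$$
$$K_\ell(x,y)=\sum_h a_h(x,y)\,\Phi_h'(x)\big[DV_h(y)+(V_h(y)-\bar m_h(x))\,D_2S_h(x,y)\big].$$
Let $\Gamma(x,y)$ be the derivative of the loss in $\bar z^L(x)$ when the next token is $y$.

Given $P$, draw two tokens $(y_0,y_1)$ that are $j$ steps apart in the chain. Draw $y_2,\dots,y_L$ independently from $\pi$, and draw $y_{L+1}$ from row $y_L$ of $P$. The *drive* of lag $j$ in first-layer head $h$ is
$$g_{hj}(\theta)=-\mathbb E\big[\Gamma(y_L,y_{L+1})\,K_L(y_L,y_{L-1})\cdots K_2(y_2,y_1)\,\xi_h(y_0,y_1)\big].\tag{1}$$
It is continuous in $\theta$ and does not involve $t$. Put
$$\epsilon_t=\frac{\log^Lt}{L!\,t}.$$

**Theorem 3.2 (Clock law).** *Let $b(0)=0$ and let $\theta$ stay in a fixed ball. Train $b$ on ICL-MC by gradient flow, or by unclipped SGD with fresh batches and deterministic step sizes at most one. The weights $\theta$ may follow any non-anticipating rule. Fix $K,M>0$. Until time $K/\epsilon_t$, or until some bias first exceeds $M$, the first-layer biases satisfy*
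$$e^{-b^h_j(\tau)}=1-\epsilon_t\int_0^\tau g_{hj}(\theta(s))\,ds+o(1),$$
*and all other biases are $o(1)$. The errors are uniform in $\tau$, and are in probability for SGD.*

**Even/odd pattern.** Since $\sum_y\pi_y\xi_h(y,x)=0$, the lag enters (1) linearly through $P^j-\mathbf1\pi$. For two states this matrix is $\lambda^j(I-\mathbf1\pi)$. In every additive transformer, therefore, $g_{hj}=\mathbb E[\lambda^jw_h(P)]$ for a bounded function $w_h$ that does not depend on $j$. Chains with $\lambda<0$ contribute with alternating sign.

Call the plateau *stable* if the gradient flow of $J_\infty$ from $\theta_0$ approaches a compact set $\Theta_*$ with these properties:

- $J_\infty$ equals a constant $J_*$ on $\Theta_*$, and is larger at all other points of a neighborhood.
- Each $g_{hj}$ is constant on $\Theta_*$.

A strict local minimum qualifies. So does an isolated orbit of local minima under changes of basis within heads. Let $g_*=\max_{h,j}g_{hj}(\Theta_*)$.

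**Theorem 3.3 (Transition time).** *Run regularized gradient flow on ICL-MC from $b=0$, and suppose the plateau is stable.*

1. *If $g_*>0$, put*
$$T=\frac{L!\;t}{g_*\log^Lt}.$$
*There is $c>0$ with the following property. For each $\delta\in(0,1)$ there is $\tau_\delta$ such that, for all large $t$,*
$$|J_t-J_*|\le\delta\ \text{ on }[\tau_\delta,(1-\delta)T],\qquad J_t\le J_*-c\ \text{ after }(1+\delta)T .$$
*Between these times, a first-layer bias with drive $g_*$ reaches $\log t-O(1)$. Its head then places a constant fraction of its attention on a single lag.*
2. *If $g_*\le0$, then for all $K,\delta>0$ we have $|J_t-J_*|\le\delta$ on $[\tau_\delta,K/\epsilon_t]$ for large $t$.*

**Stability is generic for a randomly centered penalty.** Let $\Omega=\frac\mu2|\theta-\bar\theta|^2$ with $\mu>0$. Critical points of $J_\infty$ solve $\theta+\nabla\mathcal L_\infty/\mu=\bar\theta$. By Sard's theorem they are all nondegenerate for almost every $\bar\theta$. By the stable manifold theorem, almost every $\theta_0$ then flows to a strict local minimum.

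**Proposition 3.4 (Tightness at every depth).** *Let $L\ge2$ and $R\ge1$. Take the symmetric prior and a residual, single-head, attention-only additive transformer of width $2(L+1)$, with all matrices trained. There is $\theta_0$ such that, for $\Omega=\frac\mu2|\theta-\theta_0|^2$ and any $\mu>0$, the plateau is stable and*
$$J_*=\mathcal L_{\rm blind},\qquad g_*=\tfrac1{12}\tanh(\tfrac12)^{L-2}.$$
*Hence the loss falls a constant below $\mathcal L_{\rm blind}$ by time $(1+o(1))T$, and Theorem 3.1 is sharp up to the constant.*

### 3.3 Every drop is sudden

The next result covers all later stages of training. It needs no stability condition and no assumption on the data.

**Theorem 3.5 (Staircase).** *Fix an additive architecture, $\Omega$ and $\theta_0$. For every $\varepsilon>0$ there is $N$ such that the following holds for every $t\ge N$, every distribution on sequences and every $b(0)$. Under regularized gradient flow there are at most $N$ time intervals, of total length at most $N$, outside which $J_t$ decreases by at most $\varepsilon$ in total.*

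In particular, consider such a model trained on ICL-MC from $b=0$. If it ever beats $\mathcal L_{\rm blind}$ by a constant, it first waits for time $\Omega(t/\log^Lt)$. Yet the drops of its objective take total time $O(1)$.

### 3.4 Does the unigram solution slow down learning?

We use a reduced form of the two-layer construction of Edelman et al., with $k=2$ and $R\ge1$.

- The first layer attends by its biases alone and outputs the average $h_u$ of the one-hot tokens.
- The second layer has content score $\beta\,h_s(x_u)$ and outputs the average $o_u$ of the one-hot tokens.
- The prediction is $q_u=\nu+\gamma(o_u-\nu)$, with $\gamma=\tanh\omega$.

We train $\theta=(\omega,\beta)$ and all biases by regularized gradient flow. We start at $b=0$ and $\theta_0=(\omega_0,\beta_0)$, with $\omega_0\ge0$, $\beta_0>0$ and $\Omega=\frac\mu2|\theta-\theta_0|^2$. If $\omega_0=0$, the initial prediction is uniform.

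**Theorem 3.6.** *In this model the following hold.*

1. *Take the uniform prior, with $\mu$ small enough or $\omega_0$ large enough. The plateau is stable and lag one has the largest drive, so the transition occurs at time $(2+o(1))t/(g_1\log^2t)$. The drives are positive at odd lags and negative at even lags. As $\mu\to0$ or $\omega_0\to\infty$, the plateau loss tends to $\mathcal L_{\rm uni}$ and*
$$g_1\to\frac{28\log2-19}{6}\,\beta_0\approx0.068\,\beta_0 .$$
2. *Take the symmetric prior and $\omega_0>0$. The same formula for the transition time holds, with $g_1=\beta_0\tanh(\omega_0)/6$. Given $\delta>0$, if $\omega_0$ and $\beta_0$ are large enough, the loss comes within $\delta$ of $\mathcal L_{\rm bi}$ at time $(1+o(1))T$.*
3. *Take the symmetric prior and $\omega_0=0$. The loss remains at least $\log2-o(1)$ until time $c\,t^{3/2}/\log^2t$.*

**Both effects occur.** When the readout starts strong, passing to the symmetric prior shortens the plateau by a factor of about $2.45$. This agrees in direction with the experiment of Edelman et al. When the readout starts at zero and is weakly decayed, the same change lengthens the plateau by a factor $\Omega(\sqrt t)$. In that regime the unigram solution builds the readout through which the first layer receives its gradient.

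## 4 Conclusion and Discussion

For norm-bounded transformers at long context, the plateau and the sudden drops follow from softmax normalization and gradient descent. At a stable plateau, the simple solution enters the leading-order transition time only through the drive (1).

The general theorems give a constant drop, not convergence to the Bayes loss. We prove near-optimality only in Theorem 3.6(2). The results are asymptotic in $t$, with constants that depend on the weight bound. For any optimizer that keeps $\theta$ bounded, Lemma A.3 shows that an additive bias must reach $\log t-O(1)$ before the order-blind loss is beaten. An optimizer that normalizes gradients may cover this distance much faster, so our time scale should not be applied to AdamW experiments. Finding the corresponding law for Adam, and removing the norm bound, remain open.

## A Proofs

**Setup and notation.** The weights lie in a closed ball $\Theta$. Constants $C,c$ never depend on $t$, and in Lemmas A.1–A.3 they depend only on the architecture and $\Theta$. We treat two cases:

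- **(B)** a general model with all $|b_j^h|\le2$;
- **(A)** an additive model with arbitrary $b$. Here we write $\bar\alpha=\max(1,\max e^{b})$, the maximum being over all biases.

Attention forms convex combinations, so all features stay in a fixed compact set. In case (B), $A_{us}\le C/u$. In case (A),
$$A_{us}\le\frac Cu\quad(u-s>R),\qquad A_{u,u-j}\le C\min\Big\{1,\frac{\max(1,e^{b_j})}u\Big\}\quad(j\le R).$$
This is trivial for $u\le R+1$. For larger $u$, the softmax denominator contains at least $u/(R+2)$ terms with zero bias.

The Jacobian of $m_u$ in a key and value input $z_s$ has norm at most $CA_{us}$. Its Jacobian in the query has norm at most $C$. Suppose the inputs of a layer are perturbed by $D(u)$, infinitesimally or along a segment. Then its outputs are perturbed by at most
$$C\Big(\max_{0\le j\le R,\ j<u}D(u-j)+\frac1u\sum_{s\le u}D(s)\Big),\tag{A.1}$$
where we take $R=0$ in case (B).

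Let $\chi_P=\sum_{j\ge0}\max_x\|P^j(x,\cdot)-\pi\|_1$. It is finite almost surely.

**Lemma A.1.** *In case (A), each derivative of $\mathcal L_t$ in $(\theta,b)$ is bounded, uniformly in $t$, $b$ and the data.*

*Proof.* Induct on layers. Derivatives of positive order of the scores are bounded, because $b$ enters linearly. Any derivative of $A_{us}$ equals $A_{us}$ times a polynomial in score derivatives and their attention averages. Its absolute values therefore have bounded sum over $s$. The chain rule completes the induction. ∎

We will use the following consequence of Arzelà–Ascoli. If functions with uniformly bounded derivatives of each order converge uniformly on an open ball, then the limit is smooth and the derivatives converge locally uniformly.

**Lemma A.2.** *Consider a positional parameter $b_j$ in layer $\ell$. Put $\alpha=1$ in case (B) and $\alpha=\max(1,e^{b_j})$ in case (A), and let*
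$$\varphi_i(u)=\frac{\alpha}{u+\alpha}\big(1+\log(1+u/\alpha)\big)^i .$$
*On every sequence, $|\partial_{b_j}z_u^{\ell+i}|\le C\varphi_i(u)$. The derivative of the position-averaged loss is at most*
$$C\varphi_{L-\ell+1}(t)\le C\alpha\,\frac{\log^{L-\ell+1}t}{t}.$$

*Proof.* The parameter enters one score in each row, so $|\partial_{b_j}z_u^\ell|\le CA_{u,u-j}\le C\varphi_0(u)$. For shifts $j'\le R$ we have $\varphi_i(u-j')\le C\varphi_i(u)$. Also,
$$\frac1u\sum_{s\le u}\varphi_i(s)\le\big(1+\log(1+u/\alpha)\big)^i\,\frac\alpha u\log(1+u/\alpha)\le\varphi_{i+1}(u).$$
Apply (A.1) in each later layer, and average once more for the loss. ∎

In case (A), associate with each head the probability vector $w\propto(t,e^{b_0},\dots,e^{b_R})$. We also write $w$ for the collection of these vectors.

**Lemma A.3.**

1. *In case (B) there are functions $\bar z_u^\ell(x)$, depending on $P$ only through $\pi$, such that*
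$$\mathbb E\big[\,|z_u^\ell-\bar z_u^\ell(x_u)|\ \big|\ P\big]\le C(\chi_P/u)^{1/2}.$$
*For an additive model with $b=0$, they are the features of the order-blind network.*
2. *In case (A), for all $b,b'$, all sequences and all $u\le t$,*
$$|z_u^\ell(b)-z_u^\ell(b')|\le C\big((1+t|w-w'|)/u\big)^{1/2}.$$

*Proof.* (1) Define $\bar z_u^\ell(x)$ recursively. In the numerator and denominator of each attention average, use the query $\bar z_u^{\ell-1}(x)$ and the key and value input $\bar z_s^{\ell-1}(y)$, and average each summand over $y\sim\pi$.

Suppose the bound holds at layer $\ell-1$. By (A.1), replacing each $z_s^{\ell-1}$ by $\bar z_s^{\ell-1}(x_s)$ costs $C(\chi_P/u)^{1/2}$ in expectation. For each of the $k$ possible query tokens, the numerator and denominator divided by $u$ then have the form $u^{-1}\sum_sf_s(x_s)$, with $f_s$ bounded and deterministic given $P$. Their variances are at most $C\chi_P/u$, and the denominator is bounded below. This proves the bound at layer $\ell$.

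(2) Let $u\ge2R+2$. Up to a common factor, the positional weights are $w_{\rm far}/t$ on each distant position and $w_j$ on lag $j$. Their total is at least $u/(2t)$. Replacing $w$ by $w'$ changes them by at most $C|w-w'|$ in $\ell^1$. With inputs fixed, the attention row thus changes by at most $C\min(1,t|w-w'|/u)$, which is at most the claimed bound. For smaller $u$ the claim is trivial. Finally, (A.1) preserves bounds proportional to $u^{-1/2}$. ∎

Taking $b'=0$ gives $t|w-w'|\le C\bar\alpha$. Combining the two parts, in case (A),
$$\mathbb E\big[\,|z^\ell_u-\bar z^\ell(x_u)|\ \big|\ P\big]\le C\Big(\frac{\chi_P+\bar\alpha}u\Big)^{1/2},\qquad |\mathcal L_t(\theta,b)-\mathcal L_\infty(\theta)|\le C(\bar\alpha/t)^{1/2}+o(1).\tag{A.2}$$
The last term is $C\,\mathbb E\min(1,(\chi_P/t)^{1/2})$, which vanishes by dominated convergence.

**Proof of Theorem 3.1.** While case (B) holds, Lemma A.2 shows that each positional parameter moves by at most $C\tau\log^Lt/t$ in time $\tau$. Case (B) therefore persists until time $ct/\log^Lt$.

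By Lemma A.3(1), the loss is then within $C\,\mathbb E\min(1,(\chi_P/t)^{1/2})=o(1)$ of the loss of a predictor that uses only $(u,\pi,x_u)$. At each position, such a predictor has loss at least $H(x_{u+1}\mid\pi,x_u)=\mathcal L_{\rm blind}$. ∎

**Lemma A.4.** *In case (A), fix $\kappa>0$. Consider a first-layer bias with $\alpha:=e^{b_j^h}\ge\kappa\bar\alpha$. As $t/\alpha\to\infty$, uniformly in $\theta\in\Theta$ and such $b$,*
$$-\partial_{b_j^h}\mathcal L_t=\frac\alpha t\,\frac{\log^L(t/\alpha)}{L!}\,\big(g_{hj}(\theta)+o(1)\big).$$

*Proof.* Fix $P$, and let a dot denote differentiation in this bias. Put
$$N_i(u)=\frac\alpha u\,\frac{\log^i(u/\alpha)}{i!}.$$
In this proof, $o(1)$ denotes a quantity whose expected norm vanishes as $u/\alpha\to\infty$, uniformly in $\theta$ and $b$.

**First layer.** By (A.2) and the variance bound in Lemma A.3, features equal their order-blind values up to $o(1)$. The same holds for head outputs and for softmax denominators divided by $u$. Since $\dot m_u^h=A_{u,u-j}(V_h(z_{u-j})-m_u^h)$,
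$$\dot z_u^1=N_0(u)\big(\zeta_1(u)+o(1)\big),\qquad\zeta_1(u)=\xi_h(x_{u-j},x_u).$$

**Later layers.** Suppose that $\dot z_u^{i}=N_{i-1}(u)(\zeta_i(u)+o(1))$, where $\zeta_i(u)$ is a bounded function of $(x_{u-j},x_u)$. In layer $i+1$, the residual, the query and the lags up to $R$ contribute $O(\varphi_{i-1}(u))$, by Lemma A.2. This is negligible compared with $N_i(u)$.

The remaining contribution is $u^{-1}\sum_{s<u-R}K_{us}\dot z_s^i$, where $K_{us}$ is $u$ times the Jacobian of $z_u^{i+1}$ in $z_s^i$. These matrices are bounded. As $s/\alpha\to\infty$ they approach $K_{i+1}(x_u,x_s)$ in expected norm.

For any fixed $M$, the positions $s\le M\alpha$ contribute $O_M(\alpha/u)$, which is also negligible. On the other positions we use the induction hypothesis and the deterministic bound of Lemma A.2. Letting $u/\alpha\to\infty$ and then $M\to\infty$ gives
$$\dot z_u^{i+1}=\frac{\alpha}{u\,(i-1)!}\sum_{\alpha\le s\le u}\frac{\log^{i-1}(s/\alpha)}s\,K_{i+1}(x_u,x_s)\,\zeta_i(s)+N_i(u)\,o(1),$$
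where the finitely many terms with $s\le j$ are omitted.

The weights $\log^{i-1}(s/\alpha)/s$ are bounded, because $\alpha\ge\kappa$. Their sum is asymptotic to $\log^i(u/\alpha)/i$, which diverges. Covariances along the chain are summable, so for each fixed query token the weighted average has vanishing variance. Therefore
$$\dot z_u^{i+1}=N_i(u)\big(\zeta_{i+1}(u)+o(1)\big),$$
where $\zeta_{i+1}(u)$ is the stationary expectation of $K_{i+1}(x,x_s)\zeta_i(s)$, evaluated at $x=x_u$.

**The loss.** Multiply $\dot z_u^L$ by the loss derivative, which is $\Gamma(x_u,x_{u+1})+o(1)$. Take expectations and average over $u\le t$. The same summation gives $N_L(t)$ times the expectation in (1), conditional on $P$, up to $N_L(t)\,o(1)$.

By Lemma A.2, the error divided by $N_L(t)$ is bounded independently of $P$. Dominated convergence, applied to its supremum over $\theta$ and $b$, finishes the proof. ∎

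**Proof of Theorem 3.2.** While all biases are at most $M$, Lemma A.2 bounds first-layer gradients by $C\epsilon_t$ and all other positional gradients by $C\epsilon_t/\log t$. Up to time $K/\epsilon_t$, the first-layer biases are thus bounded and the others are $o(1)$. Lemma A.4 applies to each first-layer bias, and gives
$$e^{-b_j^h}\,\partial_{b_j^h}\mathcal L_t=-\epsilon_t\big(g_{hj}(\theta)+o(1)\big).$$
Under gradient flow, the left side is the time derivative of $e^{-b_j^h}$. Integrating proves the claim.

Under SGD, step $n$ changes $e^{-b_j^h}$ by $\eta_n$ times this quantity, plus a martingale increment $O(\eta_n\epsilon_t)$, plus a remainder $O(\eta_n^2\epsilon_t^2)$. Since $\sum_n\eta_n^2\epsilon_t^2\le K\epsilon_t\to0$, Doob's inequality makes both errors $o(1)$ in probability. ∎

**Proof of Theorem 3.3.** Take $\Theta$ large enough to contain the trajectories and a neighborhood of $\Theta_*$ in its interior.

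**Step 1: the weights are trapped.** Fix a small $\rho>0$. Let $\Delta>0$ be the minimum of $J_\infty-J_*$ at distance $\rho$ from $\Theta_*$. Choose a time $\tau'_\rho$ at which the flow of $J_\infty$ is within $\rho/2$ of $\Theta_*$ and has $J_\infty<J_*+\Delta/4$.

On a bounded time interval, $b=o(1)$ by Lemma A.2. Also $\nabla_\theta J_t\to\nabla J_\infty$, by (A.2) and Lemma A.1. By Gronwall's inequality, for large $t$ the actual flow at time $\tau'_\rho$ is within $\rho$ of $\Theta_*$ and has $J_\infty<J_*+\Delta/4$.

Since $J_t$ decreases, $\theta$ cannot reach distance $\rho$ while $|J_t-J_\infty|\le\Delta/4$. By (A.2), it therefore remains within $\rho$ of $\Theta_*$ as long as $\bar\alpha\le c_\rho t$.

**Step 2: the plateau.** Let $\sigma_M$ be the first time that a bias equals $M$. As $\rho$ is arbitrary, Step 1 and Theorem 3.2 give
$$e^{-b_j^h(\tau)}=1-\epsilon_t\tau\,g_{hj}(\Theta_*)+o(1)\qquad\text{for }\tau\le\min(\sigma_M,K/\epsilon_t).$$
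Over the same range, $|J_t-J_*|\le\delta$ after a fixed time $\tau_\delta$. If $g_*\le0$, no bias reaches $M$, which proves part 2. If $g_*>0$, then $\sigma_M/T\to1-e^{-M}$. Taking $M$ large proves the plateau claim of part 1.

**Step 3: a head forms.** Call a first-layer bias a *winner* if its drive is $g_*$. By Step 2 there is $\kappa\in(0,\frac12)$, independent of $M$, such that every other bias has $e^{-b}\ge2\kappa$ at time $\sigma_M$. By Lemma A.2, $|de^{-b}/d\tau|\le C\epsilon_t$ whenever $b\ge0$. So the other biases stay below $\log(1/\kappa)$ for a further time $\kappa/(C\epsilon_t)$. Take $M>\log(1/\kappa)$.

Choose $\rho$ so that all winners have drive at least $3g_*/4$ within distance $\rho$ of $\Theta_*$. Then choose $c_0\le\min(c_\rho,1/e)$ so that the error in Lemma A.4 is at most $g_*/4$ when $\alpha=\bar\alpha\le c_0t$. Neither choice depends on $M$ or $\delta$.

During the further time, and until $\bar\alpha=c_0t$, the largest bias is a winner. It satisfies, almost everywhere,
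$$\frac{d\log\bar\alpha}{d\tau}\ge\frac{g_*}{2\,L!}\,\frac{\bar\alpha}t\,\log^L(t/\bar\alpha).\tag{A.3}$$
Splitting the integral at $\sqrt t$, the time needed to reach $c_0t$ is at most
$$C\int_{e^M}^{c_0t}\frac{t\,d\alpha}{\alpha^2\log^L(t/\alpha)}\le\frac{Ce^{-M}}{\epsilon_t}+C\sqrt t .$$
For large $M$, this is less than both the available time $\kappa/(C\epsilon_t)$ and $\delta T/2$.

**Step 4: the objective drops.** At time $\sigma_M$ we have $J_t=J_*+o(1)$. Moreover, $-dJ_t/d\tau\ge(d\log\bar\alpha/d\tau)^2$ almost everywhere. By (A.3), the decrease during Step 3 is at least
$$\frac{g_*}{2\,L!}\int_{e^M}^{c_0t}\frac{d\alpha}t=\frac{g_*c_0}{2\,L!}-o(1).$$
The objective never increases, so part 1 follows. ∎

**Proof of Proposition 3.4.** Split the residual stream into two-dimensional slots $0,\dots,L$, with the one-hot token in slot $0$. Choose $\theta_0$ as follows.

- Layer 1 has zero content scores and copies slot $0$ to slot $1$.
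- Layer 2 scores the query's slot $0$ against the key's slot $1$, and copies slot $0$ to slot $2$.
- Each layer $\ell\ge3$ has score $\mathbb 1\{x_u=x_s\}$ and copies slot $\ell-1$ to slot $\ell$.
- The logits are slot $L$.

In the order-blind network, slots $1,\dots,L$ all end up equal to $\nu$. Thus $\mathcal L_\infty(\theta_0)=\log2=\mathcal L_{\rm blind}$, the least possible value. So $\theta_0$ is the strict global minimizer of $J_\infty$, and the plateau is stable.

We evaluate (1). The vector $\xi(y_0,y_1)$ is $e_{y_0}-\nu$ in slot $1$. For query $x$, layer 2 turns it into
$$\mathbb E\big[(e_{y_1}-\nu)(\mathbb 1\{y_0=x\}-\tfrac12)\mid P\big]=\tfrac12\lambda^j(e_x-\nu).$$
Each later layer multiplies this function of $x$ by $\tanh\frac12$. The conditional mean of $\Gamma$ on slot $L$ is $-\lambda(e_x-\nu)$, and $|e_x-\nu|^2=\frac12$. Hence
$$g_j=\tfrac14\tanh(\tfrac12)^{L-2}\,\mathbb E\lambda^{j+1}.$$
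Here $\lambda$ is uniform on $(-1,1)$, so the maximum is at $j=1$, where $\mathbb E\lambda^2=\frac13$. Apply Theorem 3.3 and use $\mathcal L_t\le J_t$. ∎

**Proof of Theorem 3.5.** The value $J_t(\theta_0,b(0))$ is bounded uniformly, so all trajectories lie in one ball $\Theta$. Let $\Theta'$ be a larger closed ball.

We claim that for some $n$, for all $t\ge n$ and all data distributions, the set
$$\mathcal V=\{J_t(\theta,b):\theta\in\Theta,\ |\nabla J_t(\theta,b)|\le1/n\}$$
is covered by $n$ intervals of total length at most $\varepsilon$.

Suppose not. Choose counterexamples $J^{(n)}$, with $t_n\to\infty$ and sets $\mathcal V_n$. View them as functions of $(\theta,w)$, where $w$ ranges over the interior of a product $W$ of closed simplices. They are uniformly bounded. By Lemmas A.1 and A.3(2),
$$|J^{(n)}(\theta,w)-J^{(n)}(\theta',w')|\le C|\theta-\theta'|+C(|w-w'|+1/t_n)^{1/2}.$$
Along a subsequence, they therefore converge uniformly to a continuous function $f$ on $\Theta'\times W$.

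Adding a vector $y$ to $b$ multiplies the lag coordinates of $w$ by $e^{y}$ and renormalizes. This action, written $y\cdot w$, extends continuously to $W$. Its orbits are the finitely many products of open faces, and each orbit map is a submersion onto its orbit.

Let $(\theta_n,w_n)\to(\theta,w)$ with $\theta$ in the interior of $\Theta'$, and let $b_n$ correspond to $w_n$. Near the origin, the functions
$$(\vartheta,y)\mapsto J^{(n)}(\theta_n+\vartheta,\ b_n+y)$$
converge uniformly to $f(\theta+\vartheta,y\cdot w)$. By Lemma A.1, the limit is smooth and the gradients converge. So $f$ is smooth on each product of the interior of $\Theta'$ with an orbit. If also $|\nabla J^{(n)}(\theta_n,b_n)|\to0$, then $(\theta,w)$ is a critical point of that restriction. The same holds along any further subsequence.

Consider the set of all subsequential limits of points $v_n\in\mathcal V_n$. It is compact, and consists of critical values of finitely many smooth functions. Sard's theorem (Sard, 1942) says that the critical values of a $C^\infty$ function on a manifold have Lebesgue measure zero. So this set is covered by finitely many open intervals of total length less than $\varepsilon$. These intervals contain $\mathcal V_n$ for large $n$, a contradiction. This proves the claim.

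Along the flow, $J_t$ is monotone. It decreases by at most $\varepsilon$ while its value lies in the covering intervals. The remaining times form at most $n+1$ intervals, on which $dJ_t/d\tau\le-1/n^2$. Their total length is at most $n^2J_t(\theta_0,b(0))\le Cn^2$. ∎

**Proof of Theorem 3.6.** The log-probability readout is smooth for $o$ in the simplex, which is all that the preceding proofs use. In the order-blind network, $h=o=\pi$. Its prediction is $q=\nu+\gamma(\pi-\nu)$, whatever the value of $\beta$.

As in Proposition 3.4, layer 2 turns $\xi$ into $\beta\pi_x(P^j(x,\cdot)-\pi)$. Hence
$$g_j=\gamma\beta\,\mathbb E\sum_{x,i}\pi_x^2\,P_{xi}\,\frac{P^j(x,i)-\pi_i}{q_i}.$$
Substituting $P^j(x,i)-\pi_i=\lambda^j(\mathbb 1\{x=i\}-\pi_i)$ gives
$$g_j=\gamma\beta\,\mathbb E\Big[\lambda^j\,\frac{\pi_1\pi_2}{q_1q_2}\Big(2\lambda\pi_1\pi_2+\frac{1-\gamma}2(\pi_1-\pi_2)^2\Big)\Big].\tag{A.4}$$

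**Part 1.** As a function of $\gamma\in(-1,1)$, $\mathcal L_\infty$ is convex with negative derivative, and tends to $\mathcal L_{\rm uni}$ as $\gamma\to1$. Since $\tanh$ is concave on $\omega\ge0$, $J_\infty$ is strictly convex there. Its flow converges to a strict minimum $(\omega_*,\beta_0)$ with $\omega_*>\omega_0$. Moreover, $\omega_*\to\infty$ as $\mu\to0$ or $\omega_0\to\infty$. In that limit, since $\pi_i/q_i\le1/\gamma$, dominated convergence in (A.4) gives
$$g_j\to2\beta_0\,\mathbb E[\pi_1\pi_2\lambda^{j+1}].$$

Over odd $j$, these limits are positive and strictly decreasing. For even $j$, condition on $s=p+r$. Then $\pi_1$ is uniform on $(0,1)$ if $s\le1$, and on $(1-1/s,1/s)$ if $s>1$. So $\mathbb E[\pi_1\pi_2\mid\lambda]$ equals $\frac16$ for $\lambda\ge0$ and exceeds $\frac16$ for $\lambda<0$. Since $\lambda$ is symmetric, the limits at even $j$ are negative.

There are finitely many lags, so these strict inequalities hold before the limit, and Theorem 3.3 applies. Finally,
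$$\mathbb E[\pi_1\pi_2\lambda^2]=\mathbb E\frac{pr}{(p+r)^2}-2\,\mathbb E\frac{pr}{p+r}+\mathbb E[pr]=\Big(\log2-\frac12\Big)-\frac43(1-\log2)+\frac14,$$
which gives the stated constant.

**Part 2.** Here $\mathcal L_\infty\equiv\log2$, so $\Theta_*=\{\theta_0\}$. Formula (A.4) gives $g_j=\frac12\gamma\beta_0\,\mathbb E\lambda^{j+1}$, and lag one is the only winner.

For the last claim, assume $\omega_0,\beta_0>1$ and take $\rho<1$ in Step 3 above. At the end of that step, $a:=e^{b_1}/t$ equals $c_0$ and $|\theta-\theta_0|<1$. All other biases are bounded above, and by Lemma A.2 they remain so for any further bounded time. By Lemma A.3(2), they affect the loss by $o(1)$.

Let $a$ range over a compact subset of $(0,\infty)$. At position $s=vt$, the first layer outputs
$$(1-\alpha_v)\nu+\alpha_ve_{x_{s-1}}+o(1),\qquad\alpha_v=\frac a{a+v}.$$
Up to a common factor, the second layer weights position $s$ by $e^{\beta\alpha_v/2}$ if $x_{s-1}=x_u$, and by $e^{-\beta\alpha_v/2}$ otherwise. By the law of large numbers, at position $u=yt$,
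$$o_u=\nu+\psi(y)\big(P(x_u,\cdot)-\nu\big)+o(1),\qquad\psi(y)=\frac{\int_0^y\sinh(\beta\alpha_v/2)\,dv}{\int_0^y\cosh(\beta\alpha_v/2)\,dv}.$$
Thus $\mathcal L_t\to\int_0^1F(\gamma\psi(y))\,dy$, where $F(z)$ is the expected cross-entropy of the prediction $\nu+z(P(x,\cdot)-\nu)$. By Lemma A.1, the convergence is locally uniform in $(\theta,\log a)$, and so is that of the gradients. Direct differentiation gives
$$F'(z)=-\mathbb E\,\frac{\lambda^2(1-z)}{1-z^2\lambda^2}<0\quad(0\le z<1),\qquad F(1)=\mathcal L_{\rm bi}.$$
Because $\cosh>\sinh$, $\psi$ has positive derivatives in $a$ and $\beta$. The limiting loss therefore has negative derivatives in $\omega$, $\beta$ and $\log a$ whenever $\omega,\beta>0$.

Fix $A>c_0$. While $a\in[c_0,A]$ and $t$ is large, the flow cannot leave $\{\omega\ge\omega_0-1,\ \beta\ge\beta_0-1\}$. Indeed, on its boundary the regularizer pushes inward with force $\mu$, and the loss pushes outward by at most $o(1)$. By compactness, $\log a$ increases at a rate bounded below. So $a$ reaches $A$ in bounded time.

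As $A\to\infty$, $\psi\to\tanh(\beta/2)$. Taking $\omega_0$, $\beta_0$ and then $A$ large makes the loss at that time at most $\mathcal L_{\rm bi}+\delta$.

**Part 3.** Here $\chi_P=1/(1-|\lambda|)$, so $\mathbb E\chi_P^{1/2}<\infty$. While all $|b_j|\le1$, Lemma A.3(1) gives
$$|\partial_\omega\mathcal L_t|\le\frac Ct\sum_{u\le t}\mathbb E|o_u-\nu|\le Ct^{-1/2}.$$
Since $\dot\omega=-\mu\omega-\partial_\omega\mathcal L_t$ and $\omega(0)=0$, we get $|\gamma|\le Ct^{-1/2}$.

Every bias gradient carries a factor $\gamma$. By Lemma A.2, it is therefore at most $Ct^{-3/2}\log^2t$. The biases stay in $[-1,1]$ until time $ct^{3/2}/\log^2t$. Up to that time, (A.2) gives $\mathcal L_t\ge\log2-o(1)$. ∎
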